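# A Short Proof That a Directed Acyclic Network Determines One Global Valuation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cano, Delgado, and Moral showed that conditional valuations placed on the nodes of a directed acyclic graph generate a complete and deterministic system of information: their rules of construction produce exactly one global valuation. We give a short proof, assuming only Shenoy and Shafer's three axioms and the axiom of the neutral element. Uniqueness follows from one invariant, checked once for each rule. It requires no description of the generated system and no Markov property of the global valuation. The only fact about d-separation used for uniqueness is that adjacent nodes are never separated, so uniqueness holds for every dependence structure with this property.

**KEYWORDS:** ***causal network, valuation, system of information, d-separation, conditional information***

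## 1. INTRODUCTION

Shenoy and Shafer [2] based local computation on three axioms for abstract pieces of information, called valuations. Cano, Delgado, and Moral [1] carried this approach over to Pearl's causal networks [3]. They gave three rules for deriving valid valuations from valid ones. Their main theorem [1, Proposition 7] says that, starting from a conditional valuation for each node given its parents, the rules lead to exactly one valuation for all the variables.

NOTATION. The variables $X_1,\dots,X_n$ are identified with their indices in $N=\{1,\dots,n\}$. A valuation about the variables of $I\subseteq N$ is said to be *on* $I$. In a directed acyclic graph (DAG) with nodes $N$, the set of parents of $i$ is $P(i)$, and $P(A)=\bigcup_{i\in A}P(i)$.

EXAMPLE 1. In Probability Theory a valuation on $I$ is a non-negative function of the variables of $I$, taken up to a positive factor. Valuations are combined by multiplying and marginalized by summing. The theorem then says that every derivation of a joint distribution ends in $\prod_i p(x_i\mid x_{P(i)})$.

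The proof in [1] lists three families of valuations and argues that they are closed under the rules. Write $M_I$ for the marginal on $I$ of the combination of the initial valuations $V_i$. Closure rests on two identities, which are stated there without derivation:

- $V_i\otimes M_J=M_{J\cup\{i\}}$, when $J$ contains the parents of $i$ and contains neither $i$ nor any of its descendants;
- $M_I\otimes M_J=M_{I\cup J}$, when $I$ and $J$ are independent in the graph.

Both are cases of the soundness of d-separation, known for probabilities from [4, 5]. Abstract treatments of separation have been given by Shenoy [6], with a removal operation, and by Fritz and Klingler [7], who assume that conditionals exist. We know of no later proof of the theorem of [1] itself.

Our proof needs neither the list nor these identities. We follow a derived valuation only on those sets of variables whose parents are all present, and on such sets the rules can be checked directly. The idea comes from the familiar fact that the marginal of a network on an ancestral set is the product of the conditionals in that set. This fact underlies Shachter's removal of barren nodes [8], the argument of Lauritzen et al. [5], and Shafer's construction sequences [9]. We do not assume it. Our contribution is to turn a conditional form of it into an invariant of derivations.

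The second section gives the axioms and the rules. The third contains the whole proof of the theorem. The fourth, which is independent of the third, recalls how marginals of the global valuation are computed in polytrees.

## 2. VALUATION-BASED SYSTEMS

Let $V$ be on $I$ and $V'$ on $J$. The combination $V\otimes V'$ is a valuation on $I\cup J$, and for $K\subseteq I$ the marginal $V^{\downarrow K}$ is a valuation on $K$. We assume the first four of the six axioms of [1].

**Axiom 1.** Combination is commutative and associative.

**Axiom 2.** $(V^{\downarrow K})^{\downarrow L}=V^{\downarrow L}$ for $L\subseteq K\subseteq I$.

**Axiom 3.** $(V\otimes V')^{\downarrow I}=V\otimes V'^{\downarrow I\cap J}$.

**Axiom 4.** There is a valuation $V_0$ on $N$ whose marginals $e_K=V_0^{\downarrow K}$ satisfy $V\otimes e_K=V$ whenever $V$ is on a set containing $K$.

Axiom 1 will be used without mention. The following consequences are standard (see, for example, [10]).

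PROPOSITION 1. *Let $V$ be on $I$ and $V'$ on $J$. Then $V^{\downarrow I}=V$, $\;e_I\otimes e_J=e_{I\cup J}$, and*

$$(V\otimes V')^{\downarrow L}=V\otimes V'^{\downarrow L\cap J}\qquad\text{whenever } I\subseteq L\subseteq I\cup J. \tag{1}$$

*Proof.* By Axioms 4, 3, and 2, $V^{\downarrow I}=(V\otimes e_\emptyset)^{\downarrow I}=V\otimes e_\emptyset=V$. By Axiom 4, both $e_I\otimes e_J$ and $e_{I\cup J}$ equal $e_I\otimes e_J\otimes e_{I\cup J}$. For (1), apply Axiom 3 to $(V\otimes e_L)\otimes V'$; by Axiom 4, the factor $e_L$ can be dropped on both sides. Q.E.D. ■

A dependence structure $D$ specifies the triples of pairwise disjoint sets for which $I$ is independent of $K$ given $J$, written $D(I,J,K)=0$. We shall not need any axioms on $D$.

A piece of information will be a triple $(V,I,J)$, where $V$ is on $I\cup J$. It is read "$V$ is valid about $I$ given $J$". In [1] this is written $h(V)=(I,J)$. Triples also cover the case in which one valuation, such as a neutral one, receives several labels.

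DEFINITION 1 [1, Definition 4]. *The system of information generated by some initial triples, with respect to $D$, is the smallest set of triples that contains them and is closed under these rules.*

- **Combination.** *From $(V',J,\emptyset)$ and $(V,I,J)$, derive $(V'\otimes V,\,I\cup J,\,\emptyset)$.*
- **Extension.** *From $(V,I,J)$ and $D(I,J,K)=0$, derive $(V\otimes e_K,\,I,\,J\cup K)$.*
- **Marginalization.** *From $(V,I,J)$ and $K\subseteq I$, derive $(V^{\downarrow K\cup J},\,K,\,J)$.*

*The system is complete and deterministic if it contains $(V,N,\emptyset)$ for exactly one $V$.*

It is also required in [1] that each triple be a conditional, that is, $I\cap J=\emptyset$ and $V^{\downarrow J}=e_J$. For networks this will be part of Proposition 2.

## 3. VALUATIONS AND DIRECTED ACYCLIC GRAPHS

Fix a DAG on $N$. For each node $i$, fix a valuation $V_i$ on $\{i\}\cup P(i)$ with $V_i^{\downarrow P(i)}=e_{P(i)}$. The initial triples are $(V_i,\{i\},P(i))$. Put

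$$W_A=\bigotimes_{i\in A}V_i,\qquad W_\emptyset=e_\emptyset ,$$

so that $W_A$ is a valuation on $A\cup P(A)$.

DEFINITION 2 (d-separation [3]). *In the dependence structure associated with the DAG, $D(I,J,K)=0$ means that every undirected path from $I$ to $K$ has an interior node that blocks it. A node at which the arrows of the path converge blocks it if neither that node nor any descendant is in $J$. Any other interior node blocks it if it is in $J$.*

A single arc has no interior node. Hence this structure satisfies

$$D(I,J,K)=0\ \Longrightarrow\ \text{no arc, in either direction, joins } I \text{ and } K. \tag{2}$$

The next proposition is the invariant.

PROPOSITION 2. *Let $D$ be any dependence structure satisfying (2). Every triple $(V,I,J)$ of the generated system has the following properties.*

**(a)** *$I$ and $J$ are disjoint, and no arc goes from $I$ to $J$.*

**(b)** *If $A\subseteq I$ and $P(A)\subseteq A\cup J$, then $V^{\downarrow A\cup J}=W_A\otimes e_J$.*

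*Proof.* We use induction on the derivation.

*Initial triples.* Acyclicity gives (a). In (b), the case $A=\emptyset$ is the hypothesis $V_i^{\downarrow P(i)}=e_{P(i)}$, and the case $A=\{i\}$ says $V_i=V_i\otimes e_{P(i)}$.

*Marginalization.* The set $I$ shrinks and $J$ is unchanged. So (a) is inherited, and (b) is inherited by Axiom 2.

*Extension.* The set $K$ is disjoint from $I$, so (a) follows from (2). Let $A\subseteq I$ and $P(A)\subseteq A\cup J\cup K$. By (2), no parent of $A$ is in $K$, so (b) for $V$ applies to $A$. Using (1),

$$(e_K\otimes V)^{\downarrow A\cup J\cup K}=e_K\otimes V^{\downarrow A\cup J}=e_K\otimes W_A\otimes e_J=W_A\otimes e_{J\cup K}.$$

*Combination.* The new conditioning set is empty, so (a) is trivial. Let $A\subseteq I\cup J$ and $P(A)\subseteq A$. Split $A$ into the disjoint sets $B=A\cap I$ and $C=A\cap J$. Then $P(B)\subseteq A\subseteq B\cup J$. Also $P(C)\subseteq C$, because no arc goes from $I$ to $J$. Thus (b) applies to $V$ with $B$, and to $V'$ with $C$. By (1) and Axiom 4,

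$$(V'\otimes V)^{\downarrow B\cup J}=V'\otimes V^{\downarrow B\cup J}=V'\otimes W_B .$$

Now $W_B$ is on a subset of $A$. So Axiom 2 and (1) give

$$(V'\otimes V)^{\downarrow A}=(W_B\otimes V')^{\downarrow A}=W_B\otimes V'^{\downarrow C}=W_B\otimes W_C=W_A .$$

Q.E.D. ■

Taking $A=\emptyset$ in (b) shows that every derived triple is a conditional. Taking $A=N$ gives the uniqueness in the main theorem.

PROPOSITION 3 (Main theorem; [1, Proposition 7]). *Under Axioms 1–4, the system generated by the triples $(V_i,\{i\},P(i))$, with respect to the dependence structure associated with the DAG, is complete and deterministic. Its global valuation is $V_1\otimes\cdots\otimes V_n$.*

*Proof.* If $(V,N,\emptyset)$ belongs to the system, then (b) with $A=N$ gives $V=V^{\downarrow N}=W_N$.

Existence is the usual chain construction [3]. Number the nodes so that parents precede their children. For $i>1$, let $K=\{1,\dots,i-1\}\setminus P(i)$, and consider a path from $i$ to $K$.

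- If it starts with an arc into $i$, its second node is a parent of $i$, which blocks it.
- If it starts with an arc out of $i$, it cannot keep following the arrows, since it ends below $i$. The first node at which arrows converge is greater than $i$, and so are its descendants. None of them is in $P(i)$, so this node blocks the path.

Hence $D(\{i\},P(i),K)=0$, and extension gives $(V_i\otimes e_K,\{i\},\{1,\dots,i-1\})$. Starting from $(V_1,\{1\},\emptyset)$ and combining with these triples for $i=2,\dots,n$, we obtain a triple $(V,N,\emptyset)$. Q.E.D. ■

The proof is now finished. The following example shows that uniqueness does not depend on the soundness of the independence statements, and that (2) cannot simply be omitted.

EXAMPLE 2. Take the probabilistic network $1\to2\to3$, where $X_1$ is a fair coin, $X_2=X_1$, and $X_3=X_2$. Declare $D(I,J,K)=0$ whenever no arc joins $I$ and $K$. This structure contains d-separation and satisfies (2), so it yields exactly one global valuation. Yet it falsely declares $X_1$ and $X_3$ independent. The rules then produce the product of their marginals as a valid valuation about $\{1,3\}$, although this is not a marginal of $W_N$. The set $\{1,3\}$ lacks a parent of $3$, so (b) makes no claim about it.

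In the network $1\to2$ alone, declaring $X_1$ and $X_2$ independent violates (2). The product of their marginals is then a second global valuation.

## 4. PROPAGATION OF VALUATIONS IN POLYTREES

For completeness, we derive the recursions with which [1, Section 4] computes marginals. The argument is that of Shenoy and Shafer [2], and no novelty is claimed for it.

Suppose that the DAG has no undirected cycles, and let $C(j)$ be the set of children of $j$. Let $O_j$ be the valuation on $\{j\}$ that represents an observation, or $e_{\{j\}}$ if there is none. Put $H_A=\bigotimes_{i\in A}(V_i\otimes O_i)$. For a neighbor $k$ of $j$, let $B(j,k)$ be the component of $k$ after deleting the arc between them. Define

$$\pi_j^k=H_{B(j,k)}^{\downarrow\{k\}}\quad(k\in P(j)),\qquad \lambda_j^k=H_{B(j,k)}^{\downarrow\{j\}}\quad(k\in C(j)),$$

$$\pi_j=\Big(V_j\otimes\bigotimes_{k\in P(j)}\pi_j^k\Big)^{\downarrow\{j\}},\qquad \lambda_j=O_j\otimes\bigotimes_{k\in C(j)}\lambda_j^k .$$

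Disconnected graphs call for the remaining axioms of [1]. Axiom 5 provides a valuation $V_c$ on $N$ with $V_c\otimes V=V_c$ for all $V$. Axiom 6 says that every valuation on $\emptyset$ is $e_\emptyset$ or $V_c^{\downarrow\emptyset}$.

PROPOSITION 4. *In a DAG without undirected cycles, for a child $l$ and a parent $m$ of $j$,*

$$\pi_l^j=\pi_j\otimes O_j\otimes\bigotimes_{k\in C(j)\setminus\{l\}}\lambda_j^k,\qquad \lambda_m^j=\Big(\lambda_j\otimes V_j\otimes\bigotimes_{k\in P(j)\setminus\{m\}}\pi_j^k\Big)^{\downarrow\{m\}}.$$

*Moreover, $H_N^{\downarrow\{j\}}=\pi_j\otimes\lambda_j$ if the graph is connected, or if Axioms 5 and 6 hold and $H_N^{\downarrow\emptyset}\ne V_c^{\downarrow\emptyset}$.*

*Proof.* For a set $S$ of neighbors of $j$, let $G_S=V_j\otimes O_j\otimes\bigotimes_{k\in S}H_{B(j,k)}$. The factor $H_{B(j,k)}$ shares exactly one variable with the other factors: $k$ if $k$ is a parent, and $j$ if $k$ is a child. Applying Axioms 3 and 2 to these factors in turn gives

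$$G_S^{\downarrow\{j\}\cup P(j)}=V_j\otimes O_j\otimes\bigotimes_{k\in S\cap P(j)}\pi_j^k\otimes\bigotimes_{k\in S\cap C(j)}\lambda_j^k .$$

If $S$ omits only $l$, then $G_S=H_{B(l,j)}$, and marginalizing on $\{j\}$ with Axiom 3 gives the first formula. If $S$ omits only $m$, marginalizing on $\{m\}$ gives the second. If $S$ omits nothing, we get $H_Q^{\downarrow\{j\}}=\pi_j\otimes\lambda_j$, where $Q$ is the component of $j$.

If $Q\ne N$, Axiom 3 gives $H_N^{\downarrow Q}=H_Q\otimes Z$ with $Z=H_{N\setminus Q}^{\downarrow\emptyset}$. Were $Z=V_c^{\downarrow\emptyset}$, we would have $H_N^{\downarrow\emptyset}=H_Q^{\downarrow\emptyset}\otimes Z=(H_Q^{\downarrow\emptyset}\otimes V_c)^{\downarrow\emptyset}=V_c^{\downarrow\emptyset}$. Hence $Z=e_\emptyset$, and $H_N^{\downarrow\{j\}}=H_Q^{\downarrow\{j\}}$. Q.E.D. ■

The formula for $\lambda_m^j$ printed in [1] carries a second copy of $O_j$, which is already a factor of $\lambda_j$.

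## 5. CONCLUSIONS

The theorem of Cano, Delgado, and Moral follows, for every DAG and under Axioms 1–4, from a single induction on derivations. Paths enter only in the construction of the global valuation. Its uniqueness needs only that adjacent variables are never declared independent.

The argument does not list all the members of the generated system. The theorem does not require such a list, and Example 2 shows that a derived valuation can fail to agree with the global one while uniqueness still holds.
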